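\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{algorithm,algorithmic,amssymb,amsthm,cite}
\usepackage[cmex10]{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\whcK}{\widehat{\cK}}
\newcommand{\nN}[1]{\left[\!\left[{#1}\right]\!\right]}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\FDP}{\mathsf{FDP}}
\newcommand{\NDP}{\mathsf{NDP}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\LARGE\bf Group Thresholding of Marginal Correlations:\\ A Short Proof and a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group Thresholding (GroTh) selects the groups of predictors that are most
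correlated with a response variable. A theorem of Bajwa and Mixon says that,
for a design with small group coherences and a random true model, GroTh finds
every group whose coefficients exceed a certain self-noise floor. Their proof
applies a Banach-space-valued Azuma inequality to two Doob martingales. This
paper gives a short proof that uses no martingale and quotes no concentration
result. After centering, the interference seen by a group is exactly a
conditional expectation of a sum with independent random signs, and the
inequalities of Jensen and Markov do the rest. The resulting guarantee is
stronger than the one delivered by the original argument for every choice of
parameters. The paper also shows that the constant printed in the original
theorem, which omits a factor of two, is false in part of its parameter range,
and that the constant proved here is within an additive $8$ of the best
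possible.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
When a data set has far more predictors than samples, even a linear
relationship $y = X\beta^0$ between an $n \times p$ \emph{design matrix} $X$
and a \emph{response} $y$ does not determine the \emph{regression
coefficients} $\beta^0$. If only a few coefficients are nonzero, one may still
hope to locate them. This is the task of \emph{model selection}.

Perhaps the cheapest approach is to rank the predictors by their
\emph{marginal correlations} $X^\tT y$. Each correlation equals the
coefficient of interest plus interference from the other active predictors. In
the worst case the interference terms all add up, but for a typical model they
largely cancel. The purpose of this paper is to explain that cancellation as
simply as possible.

\begin{algorithm*}[t]
\caption{Group Thresholding (GroTh) \cite{BM12}}
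\label{alg:groth}
\textbf{Input:} Groups of predictors $X_1,\dots,X_m$, response $y$, and model order $k$\\
\textbf{Output:} A set $\whcK$ of $k$ group indices
\begin{algorithmic}
\STATE $f_i \leftarrow X_i^\tT y$ for $i = 1,\dots,m$
\STATE $\whcK \leftarrow$ indices of the $k$ largest values of $\|f_i\|_2$, with ties broken arbitrarily
\end{algorithmic}
\end{algorithm*}

\subsection{Group Model Selection and Our Contributions}
In \emph{group} model selection, the columns of $X$ are divided into blocks
$X_1,\dots,X_m$ that enter or leave the model together, so that $y = \sum_{i
\in \cK} X_i\beta_i^0$ for a set $\cK$ of $k$ indices. The main theorem of
Bajwa and Mixon \cite[Theorem~1]{BM12} concerns the estimate $\whcK$ of $\cK$
given by Algorithm~\ref{alg:groth}. It guarantees the recovery of all
sufficiently strong groups for most models, even when the number of active
predictors is proportional to $n$.

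Our main contribution is a short, self-contained proof of this guarantee. It
rests on two observations. First, if one fixes a group of $X$, rather than a
position in the random model, then active and inactive groups obey the same
formula and need only one estimate. Second, pairing each active group with an
inactive one expresses the centered interference as a conditional expectation
of a sum of differences, and swapping within the pairs gives these differences
independent signs.

We also correct the constant in \cite[Theorem~1]{BM12}. That theorem has a
parameter $c_2 \in (0,1)$ and claims a floor with a constant $c_3$, whereas
its proof yields $2c_3$. We obtain a constant below $2c_3$ for every $c_2$,
and below the printed $c_3$ for $c_2 \leq 0.486$. For $c_2 > 1/2$, we show by
example that the printed statement is false.

\subsection{Relationship to Previous Work}
The closest earlier work is \cite{BM12} itself, which extends the martingale
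analysis of ungrouped thresholding by Bajwa, Calderbank and Jafarpour
\cite{BCJ10}. Its proof builds one Doob martingale for the active groups and
another for the inactive ones, bounds their increments by a case analysis, and
invokes Naor's inequality for uniformly smooth Banach spaces \cite{Naor12}.
Pinelis's inequality \cite{Pinelis94} could replace the last step, but the
increment calculations would remain. Later work treats noisy observations
\cite{BM14} and constructs designs with small group coherences \cite{CTX15}.
We are not aware of an earlier simplification or correction of the theorem.

The interference is a weighted sum of exchangeable matrices, and there is a
recent literature on such sums. The Hoeffding bounds of Barber \cite{Barber24}
and of Lee and Kim \cite{LK26} are for scalars. The matrix bound of Cheng and
Barber \cite[Theorem~3]{CB26} applies to groups of size $r$, but it relies on
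trace exponentials and carries a dimensional factor, which would put
$\log(rm)$ in place of the required $\log m$.

The tools we use are classical. Symmetrization against a second sample goes
back to Vapnik and Chervonenkis \cite{VC71}. Swapping paired entries of a
random permutation to create independent signs appears in the work of
D\"umbgen \cite{Duembgen98}, Spektor \cite{Spektor17}, and Kim, Balakrishnan
and Wasserman \cite[Sec.~6]{KBW22}, the last of whom combine it with an
averaging step. Lemma~\ref{lemma:signs} below is also known (see, e.g.,
\cite{Pinelis94}), and we prove it by the usual expansion behind Khintchine's
inequality. What we add is the reduction of the theorem to these tools through
the identity \eqref{eqn:identity}, which accommodates arbitrary vector
coefficients with no error term.

\subsection{Mathematical Convention}
All vectors and matrices are real, and logarithms are natural. We write
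$\nN{m} := \{1,\dots,m\}$ and use $\|\cdot\|_2$ for the Euclidean norm of a
vector and the spectral norm of a matrix. A \emph{random sign} is uniform on
$\{-1,1\}$. The symbol $\overset{D}{=}$ means that two random vectors have the
same law, and $a \sim b$ means $a/b \to 1$.

\subsection{Organization}
Section~\ref{sec:mainres} sets up the problem, states the main result, and
compares it with \cite{BM12}. Section~\ref{sec:proof} contains the entire
proof. Section~\ref{sec:sharp} gives the counterexample, on which the proof
does not depend, and Section~\ref{sec:conc} concludes.

\section{Group Model Selection Using GroTh}\label{sec:mainres}
\subsection{Problem Formulation}
The setting is that of \cite{BM12}. The design $X = [X_1 \ \cdots \ X_m]$ has
$p = rm > n$ columns, each block $X_i \in \R^{n \times r}$ satisfies $X_i^\tT
X_i = I$, and $y = X\beta^0$. Nonzero vectors $z_1,\dots,z_k \in \R^r$ are
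fixed arbitrarily and placed at random locations. Precisely, as in
\cite[Sec.~III-A]{BM12}, we draw a uniformly random permutation
$(\pi_1,\dots,\pi_m)$ of $\nN{m}$ and set
\begin{align*}
    \cK := \{\pi_1,\dots,\pi_k\}, \quad \beta^0_{\pi_j} := \begin{cases} z_j, & j \leq k,\\ 0, & j > k.\end{cases}
\end{align*}
Thus $\cK$ is a uniformly random $k$-subset of $\nN{m}$, while
$\|\beta^0\|_2$ is not random. The \emph{false-discovery} and
\emph{non-discovery proportions} of GroTh are $\FDP(\whcK) := |\whcK \setminus
\cK|/|\whcK|$ and $\NDP(\whcK) := |\cK \setminus \whcK|/|\cK|$.

\subsection{Main Result and Discussion}
The design enters the analysis through its \emph{worst-case} and
\emph{average group coherences},
\begin{align*}
    \mu_X^g &:= \max_{i \neq j} \|X_i^\tT X_j\|_2,\\
    \nu_X^g &:= \frac{1}{m-1}\max_{i} \Big\|\sum_{j : j \neq i} X_i^\tT X_j\Big\|_2.
\end{align*}
Since $p > n$, the columns of $X$ cannot all be orthogonal, so $\mu_X^g > 0$.

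\begin{definition}[The Group Coherence Property \cite{BM12}]
The design $X$ has the group coherence property with parameters $c_\mu, c_\nu
> 0$ if
\begin{align}
\tag{GroCP-1}\label{eqn:GroCP-1}
    \mu_X^g &\leq c_\mu/\sqrt{\log m},\\
\tag{GroCP-2}\label{eqn:GroCP-2}
    \nu_X^g &\leq c_\nu \mu_X^g \sqrt{(r\log m)/n}.
\end{align}
\end{definition}

For $\kappa > 0$, the groups that reach the self-noise floor with constant
$\kappa$ form the set
\begin{align*}
    \cK_\kappa := \Big\{i \in \cK : \|\beta_i^0\|_2 \geq \kappa\,\mu_X^g \|\beta^0\|_2 \sqrt{\log m}\Big\}.
\end{align*}

\begin{theorem}[Group Model Selection Using GroTh]\label{thm:groth}
Let $X$ have the group coherence property with parameters $c_\mu$ and $c_\nu$,
let $c_1 \geq 2$ and $c_1 rk \leq n$, and let
\begin{align*}
    \kappa \geq c_* := 2c_\nu/\sqrt{c_1} + 8.
\end{align*}
Then, with probability at least $1 - 2m^{-1}$, we have $\cK_\kappa \subset
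\whcK$, and hence $\FDP(\whcK) = \NDP(\whcK) \leq 1 - L/k$ with $L :=
|\cK_\kappa|$.
\end{theorem}

To compare this with \cite[Theorem~1]{BM12}, fix $c_2 \in (0,1)$ and put
\begin{align*}
    c_3 := \frac{32\sqrt{2e}\,(2c_1-1)}{(1-c_2)(c_1-1)}.
\end{align*}
That theorem makes the further assumptions
\begin{align}\label{eqn:BMhyp}
    c_\mu < c_3^{-1} \quad \text{and} \quad c_\nu \leq \sqrt{c_1}\,c_2c_3,
\end{align}
and asserts the same conclusion for $\kappa = c_3$, with probability exceeding
$1 - e^2m^{-1}$. Its proof bounds each of two interference terms by
$c_3\mu_X^g\|\beta^0\|_2\sqrt{\log m}$, and then uses that same bound for
their sum \cite[Eq.~(35)]{BM12}. What the argument establishes is therefore
the case $\kappa = 2c_3$.

\begin{corollary}\label{cor:BM}
Under \eqref{eqn:BMhyp}, Theorem~\ref{thm:groth} applies with:
\begin{enumerate}
\item[(i)] $\kappa = (1+c_2)c_3 < 2c_3$, for every $c_2 \in (0,1)$;
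\item[(ii)] $\kappa = c_3$, for every $c_2 \leq 0.486$;
\item[(iii)] $\kappa = c_3$, for every $c_2 \in (0,1)$, provided that $c_\nu \leq \frac12\sqrt{c_1}\,c_2c_3$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $(1-c_2)c_3 > 64\sqrt{2e} > 149$, so
\begin{align}\label{eqn:ratio}
    c_*/c_3 < 2c_2 + \tfrac{8}{149}(1-c_2).
\end{align}
The right side is always less than $1 + c_2$, and it is at most $1$ for $c_2
\leq 141/290 = 0.4862\ldots$. In case (iii), the term $2c_2$ becomes $c_2$.
\end{proof}

Part (i) contains everything that the argument of \cite{BM12} establishes, and
part (ii) is the printed statement. No proof can extend (ii) to all $c_2$:
Proposition~\ref{prop:sharp} shows that Theorem~\ref{thm:groth} fails for
every $\kappa < c_* - 8$, and in particular that the printed statement fails
for every $c_2 > 1/2$. We do not decide whether the printed constant is valid
for $0.486 < c_2 \leq 1/2$. In that window, \eqref{eqn:ratio} gives $c_* <
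1.03\,c_3$. Finally, we note that the proof below never uses
\eqref{eqn:GroCP-1}.

\section{Proof of the Main Result}\label{sec:proof}
Abbreviate $\mu := \mu_X^g$ and $\nu := \nu_X^g$, and recall that $f_i =
X_i^\tT X\beta^0$. We will show that, with high probability, every $f_i$ lies
within
\begin{align*}
    \tau := \big(\nu\sqrt{k} + 4\mu\sqrt{\log m}\big)\|\beta^0\|_2
\end{align*}
of $\beta_i^0$, whether or not $i$ belongs to $\cK$.

\subsection{Lemmata}
\begin{lemma}\label{lemma:signs}
For fixed $v_1,\dots,v_k \in \R^r$ and independent random signs
$\xi_1,\dots,\xi_k$,
\begin{align*}
    \E\cosh\Big\|\sum_j \xi_j v_j\Big\|_2 \leq \exp\Big(\frac12\sum_j \|v_j\|_2^2\Big).
\end{align*}
\end{lemma}
\begin{proof}
For an integer $q \geq 0$, multiply out
\begin{align*}
    \Big\|\sum_j \xi_j v_j\Big\|_2^{2q} = \Big(\sum_{j,\ell}\xi_j\xi_\ell\, v_j^\tT v_\ell\Big)^q.
\end{align*}
Each product of signs has mean $0$ or $1$, so replacing every $v_j^\tT v_\ell$
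by $\|v_j\|_2\|v_\ell\|_2$ cannot decrease the expectation. Thus $\E\|\sum_j
\xi_j v_j\|_2^{2q} \leq \E(\sum_j \xi_j\|v_j\|_2)^{2q}$. Dividing by $(2q)!$
and summing over $q$ bounds the left side of the lemma by
\begin{align*}
    \E\cosh\Big(\sum_j \xi_j\|v_j\|_2\Big) = \prod_j \cosh\|v_j\|_2,
\end{align*}
and $\cosh t \leq e^{t^2/2}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lemma:dev}
If $2k \leq m$, then for each fixed $i \in \nN{m}$,
\begin{align*}
    \Pr\big(\|f_i - \beta_i^0\|_2 \geq \tau\big) \leq 2m^{-2}.
\end{align*}
\end{lemma}
\begin{proof}
\emph{Centering.} Put $B_u := X_i^\tT X_u$ for $u \neq i$ and $B_i := 0$, and
let $\bar z := \frac1m\sum_{j=1}^k z_j$ be the mean of the $m$ blocks of
$\beta^0$. Then
\begin{align*}
    f_i - \beta_i^0 = \Big(\sum_{u=1}^m B_u\Big)\bar z + s, \quad s := \sum_{u=1}^m B_u(\beta_u^0 - \bar z).
\end{align*}
The first term has norm at most $\nu\|\sum_j z_j\|_2 \leq
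\nu\sqrt{k}\,\|\beta^0\|_2$, so it remains to bound $s$.

\emph{Pairing.} Pair each active index $\pi_j$ with the inactive index
$\pi_{k+j}$, and define
\begin{align*}
    v_j := (B_{\pi_j} - B_{\pi_{k+j}})(z_j - \bar z), \quad j \in \nN{k}.
\end{align*}
Given $\Pi := (\pi_1,\dots,\pi_k)$, each $\pi_{k+j}$ is uniform on the $m-k$
indices outside $\cK$. Since $\sum_j (z_j - \bar z) = (m-k)\bar z$, it follows
that
\begin{align}\label{eqn:identity}
    \E\Big[\sum_j v_j \,\Big|\, \Pi\Big] = \sum_j B_{\pi_j}(z_j - \bar z) - \sum_{u \notin \cK} B_u \bar z = s.
\end{align}
Also, $\|B_u\|_2 \leq \mu$, and subtracting the mean does not increase a sum
of squares. Hence, with $\rho := 2\mu\|\beta^0\|_2$,
\begin{align}\label{eqn:variance}
    \sum_j \|v_j\|_2^2 \leq 4\mu^2\sum_{u=1}^m \|\beta_u^0 - \bar z\|_2^2 \leq \rho^2.
\end{align}

\emph{Swapping.} Exchanging $\pi_j$ with $\pi_{k+j}$ preserves the law of the
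permutation, negates $v_j$, and leaves every other $v_\ell$ unchanged.
Therefore $\sum_j v_j \overset{D}{=} \sum_j \xi_j v_j$, where the random signs
$\xi_j$ are independent of one another and of the permutation.

Let $\lambda := 2\sqrt{\log m}/\rho$. Apply Jensen's inequality to
\eqref{eqn:identity} with the convex function $x \mapsto \cosh\|\lambda
x\|_2$. Then use Lemma~\ref{lemma:signs} and \eqref{eqn:variance} with the
permutation held fixed. This gives
\begin{align*}
    \E\cosh\|\lambda s\|_2 \leq \E\cosh\Big\|\lambda\sum_j \xi_j v_j\Big\|_2 \leq e^{\lambda^2\rho^2/2} = m^2.
\end{align*}
By Markov's inequality,
\begin{align*}
    \Pr\big(\|s\|_2 \geq 2\rho\sqrt{\log m}\big) \leq \frac{m^2}{\cosh(4\log m)} \leq \frac{2}{m^2}.
\end{align*}
Since $\tau = \nu\sqrt{k}\,\|\beta^0\|_2 + 2\rho\sqrt{\log m}$, the lemma
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:groth}}
From $c_1rk \leq n < rm$ we get $2k \leq m$. By Lemma~\ref{lemma:dev} and a
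union bound, with probability at least $1 - 2m^{-1}$ we have $\|f_i -
\beta_i^0\|_2 < \tau$ for all $i \in \nN{m}$. Suppose that this event occurs.

Condition \eqref{eqn:GroCP-2} and $c_1rk \leq n$ give $\nu\sqrt{k} \leq
(c_\nu/\sqrt{c_1})\mu\sqrt{\log m}$, so $2\tau \leq
\kappa\mu\|\beta^0\|_2\sqrt{\log m}$. For $i \in \cK_\kappa$ and $u \notin
\cK$, we thus have
\begin{align*}
    \|f_i\|_2 > \|\beta_i^0\|_2 - \tau \geq \tau > \|f_u\|_2.
\end{align*}
Only the other $k-1$ members of $\cK$ can be ranked ahead of $i$, so $i \in
\whcK$. Finally, $|\whcK| = |\cK| = k$ gives $\FDP(\whcK) = \NDP(\whcK) = 1 -
|\cK \cap \whcK|/k \leq 1 - L/k$.\hfill$\blacksquare$

\section{Sharpness Results}\label{sec:sharp}
The factor of two in $c_*$ reflects a real effect. The mean interference can
lower the correlation of an active group while it raises the magnitudes of all
the inactive ones.

\begin{proposition}\label{prop:sharp}
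Fix $c_1 \geq 2$, $c_\mu, c_\nu > 0$, and $0 < \kappa < 2c_\nu/\sqrt{c_1}$.
There is a sequence of designs and coefficients, with $r = 1$, $k = \lfloor
n/c_1\rfloor$ and $m/n \to \infty$, such that each design has the group
coherence property with parameters $c_\mu$ and $c_\nu$, and
\begin{align*}
    \liminf \Pr\big(\cK_\kappa \not\subset \whcK\big) \geq 1/2.
\end{align*}
\end{proposition}

For $c_2 > 1/2$, we may take $c_\mu = (2c_3)^{-1}$, $c_\nu =
\sqrt{c_1}\,c_2c_3$ and $\kappa = c_3$. All hypotheses of
\cite[Theorem~1]{BM12} then hold, but its failure bound $e^2m^{-1}$ does not.

\begin{proof}
Choose $b$ with $\kappa/2 < b < c_\nu/\sqrt{c_1}$. Then choose $0 < \delta <
\min\{c_\mu, 1/\kappa\}$ so small that
\begin{align}\label{eqn:h}
    h := b\delta\sqrt{1 - \kappa^2\delta^2} > \kappa\delta/2.
\end{align}
Let $q$ be a large prime, and set $m := q^3$, $n := q^2+1$ and $k := \lfloor
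n/c_1\rfloor$. All limits are as $q \to \infty$.

\emph{The design.} We start from a centered version of DeVore's matrix
\cite{DeVore07}. Let $P_1,\dots,P_m$ be the polynomials of degree at most two
over $\F_q$, and let $U$ be the $q^2 \times m$ matrix with columns
\begin{align*}
    u_i(t,t') := \frac{\mathbf{1}\{P_i(t) = t'\} - 1/q}{\sqrt{q-1}}, \quad (t,t') \in \F_q^2.
\end{align*}
If $P_i$ and $P_j$ agree at exactly $N$ points, then $u_i^\tT u_j =
(N-1)/(q-1)$. Here $N = q$ for $i = j$, and $N \in \{0,1,2\}$ otherwise. Also
$\sum_i u_i = 0$, because exactly $m/q$ of the polynomials pass through each
point. So $U$ has unit columns, $\mu_U^g = 1/(q-1)$ and $\nu_U^g = 1/(m-1)$.

Fix signs $\sigma_1,\dots,\sigma_m \in \{-1,1\}$ whose mean $\theta$ satisfies
$\theta \sim b\sqrt{(\log m)/k}$. This is possible because the attainable
means are spaced $2/m$ apart. With $a := \delta/\sqrt{\log m}$, define the
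unit vectors
\begin{align*}
    X_i := \begin{bmatrix}\sqrt{a}\,\sigma_i\\ \sqrt{1-a}\,u_i\end{bmatrix} \in \R^n.
\end{align*}
Then $X_i^\tT X_j = a\sigma_i\sigma_j + O(1/q)$ uniformly over $i \neq j$, and
$\sum_{j \neq i} X_i^\tT X_j = am\theta\sigma_i - 1$. Hence $\mu_X^g \sim a$
and $\nu_X^g \sim a\theta$, so that
\begin{align*}
    \mu_X^g\sqrt{\log m} &\to \delta < c_\mu,\\
    \frac{\nu_X^g}{\mu_X^g\sqrt{(\log m)/n}} &\to b\sqrt{c_1} < c_\nu.
\end{align*}
The group coherence property therefore holds for large $q$.

\emph{The coefficients.} Let $z_1 := \kappa\mu_X^g\sqrt{\log m}$, which tends
to $\kappa\delta < 1$, and let $z_j := \sqrt{(1-z_1^2)/(k-1)}$ for $2 \leq j
\leq k$. Then $\|\beta^0\|_2 = 1$ and $\pi_1 \in \cK_\kappa$.

\emph{The correlations.} With $w := a\sum_j \sigma_{\pi_j}z_j$, we have
\begin{align*}
    f_i = \sigma_i w + (1-a)\,u_i^\tT U\beta^0.
\end{align*}
The mean of $w$ is $a\theta\sum_j z_j$, which tends to $h$. Its variance is at
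most $a^2 \to 0$, because the $z_j$ are positive and
$\operatorname{Cov}(\sigma_{\pi_j},\sigma_{\pi_\ell}) = -(1-\theta^2)/(m-1)
\leq 0$ for $j \neq \ell$. Next, Lemma~\ref{lemma:dev} applied to $U$ shows
that, with probability at least $1 - 2m^{-1}$,
\begin{align*}
    \max_i |u_i^\tT U\beta^0 - \beta_i^0| < \frac{\sqrt{k}}{m-1} + \frac{4\sqrt{\log m}}{q-1} \to 0.
\end{align*}
Since $a \to 0$ and $|\beta_i^0| \leq 1$, we conclude that
\begin{align*}
    \max_i |f_i - \beta_i^0 - h\sigma_i| \to 0 \quad \text{in probability.}
\end{align*}

The event $\sigma_{\pi_1} = -1$ has probability $(1-\theta)/2 \to 1/2$. So,
with probability at least $1/2 - o(1)$, we have $|f_{\pi_1}| = |\kappa\delta -
h| + o(1)$, while $|f_i| = h + o(1)$ uniformly over $i \notin \cK$. By
\eqref{eqn:h}, $|\kappa\delta - h| < h$. All $m - k \geq k$ inactive indices
are then ranked ahead of $\pi_1$, and so $\pi_1 \notin \whcK$.
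\end{proof}

\section{Conclusions}\label{sec:conc}
The guarantee for GroTh follows from one pairing identity and an elementary
bound on sums with random signs. The argument treats active and inactive
groups together, incurs no loss in the group size, and does not need
\eqref{eqn:GroCP-1}. Together with the counterexample, it places the optimal
constant in the self-noise floor between $2c_\nu/\sqrt{c_1}$ and
$2c_\nu/\sqrt{c_1} + 8$. The exact additive term remains to be determined.

\begin{thebibliography}{99}

\bibitem{BM12}
W.~U. Bajwa and D.~G. Mixon, ``Group model selection using marginal
correlations: The good, the bad and the ugly,'' in \emph{Proc. 50th Allerton
Conf. Communication, Control, and Computing}, 2012, arXiv:1210.2440.

\bibitem{BCJ10}
W.~U. Bajwa, R.~Calderbank, and S.~Jafarpour, ``Why Gabor frames? Two
fundamental measures of coherence and their role in model selection,''
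\emph{J. Commun. Netw.}, vol.~12, 2010.

\bibitem{Naor12}
A.~Naor, ``On the Banach-space-valued Azuma inequality and small-set
isoperimetry of Alon--Roichman graphs,'' \emph{Combin. Probab. Comput.},
vol.~21, 2012.

\bibitem{Pinelis94}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach
spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.

\bibitem{BM14}
W.~U. Bajwa and D.~G. Mixon, ``A multiple hypothesis testing approach to
low-complexity subspace unmixing,'' arXiv:1408.1469, 2014.

\bibitem{CTX15}
R.~Calderbank, A.~Thompson, and Y.~Xie, ``On block coherence of frames,''
arXiv:1307.7544, 2013.

\bibitem{Barber24}
R.~F. Barber, ``Hoeffding and Bernstein inequalities for weighted sums of
exchangeable random variables,'' \emph{Electron. Commun. Probab.}, vol.~29,
2024.

\bibitem{LK26}
S.~Lee and I.~Kim, ``A sharper Hoeffding bound for weighted sums of
exchangeable random variables,'' arXiv:2608.04900, 2026.

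\bibitem{CB26}
C.~Cheng and R.~F. Barber, ``Concentration inequalities for exchangeable
tensors and matrix-valued data,'' arXiv:2601.20152, 2026.

\bibitem{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative
frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.},
vol.~16, 1971.

\bibitem{Duembgen98}
L.~D\"umbgen, ``Symmetrization and decoupling of combinatorial random
elements,'' \emph{Statist. Probab. Lett.}, vol.~39, 1998.

\bibitem{Spektor17}
S.~Spektor, ``Restricted Khinchine inequality,'' arXiv:1708.08095, 2017.

\bibitem{KBW22}
I.~Kim, S.~Balakrishnan, and L.~Wasserman, ``Minimax optimality of permutation
tests,'' \emph{Ann. Statist.}, vol.~50, 2022, arXiv:2003.13208.

\bibitem{DeVore07}
R.~A. DeVore, ``Deterministic constructions of compressed sensing matrices,''
\emph{J. Complexity}, vol.~23, 2007.

\end{thebibliography}
\end{document}
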